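\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Bounds and Adaptive Accelerations for Inertial Methods with Hessian-driven Damping in Strongly Quasiconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how fast inertial methods with Hessian-driven damping can be on $\gamma$-strongly quasiconvex functions when their parameters may adapt. All rates are worst-case and uniform in the dimension. Consider $C^2$ functions that are $\kappa$-quasar-convex and grow at most quadratically with constant $\Lambda$, where $\kappa$ and $\gamma/\Lambda$ are small. For the second-order system with Hessian coefficient $\beta$ and initial velocity $0$ or $-\beta\nabla h(x_0)$, the best exponential rate over all nonnegative variable viscous dampings has the exact order $\max\{\sqrt{\gamma\kappa},\gamma^{3/4}\Lambda^{-1/4},\gamma\beta\}$. The middle term improves the known rate $\gamma\Lambda^{-1/2}$ and is attained by a feedback law. For $L$-smooth functions with $L/\gamma$ large, the Heavy Ball and Nesterov methods with Hessian correction, started at rest, cannot contract faster than $1-O((\gamma/L)^{2/3})$ per step. This holds for every choice of momenta in $[-1,1]$ and of step sizes and corrections of size $O(1/L)$. We prove it for a wider class of inertial methods, in which we also construct a line-search method with factor $1-\Omega((\gamma/L)^{3/4})$. In this class our bounds match when $\kappa\geq(\gamma/L)^{1/3}$ or $\Lambda\leq\gamma^{1/3}L^{2/3}$; otherwise a gap remains.

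\medskip
\noindent{\small \emph{Keywords}: Nonconvex optimization; Strong quasiconvexity; Hessian-driven damping; Adaptive momentum; Closed-loop damping; Lower bounds.}
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{min}
 \min_{x\in\R^n}h(x),
\end{equation}
where $h:\R^n\to\R$ is differentiable and \emph{strongly quasiconvex} with modulus $\gamma>0$ in the sense of Polyak \cite{P}. Such a function has convex sublevel sets and a unique minimizer $\ox$, and we write $h^*:=h(\ox)$. Unlike a strongly convex function, it may alternate between steep and almost flat regions.

The Heavy Ball system \cite{P2} accelerates the gradient flow by means of inertia. Adding the Hessian-driven damping of \cite{AABR} (see also \cite{ACFR}) gives
\begin{equation}\label{din}
 \ddot x(t)+\alpha(t)\dot x(t)+\beta\nabla^2h(x(t))\dot x(t)+\nabla h(x(t))=0 .
\end{equation}
Hadjisavvas, Lara, Marcavillaca and Vuong \cite{HLMV} applied \eqref{din}, with constant $\alpha$, to problem \eqref{min}. They proved exponential convergence at a rate of order $\sqrt{\gamma\kappa}$ under the quasar-convexity condition
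\begin{equation}\label{Q}
 \ip{\nabla h(x)}{x-\ox}\geq\kappa\,(h(x)-h^*),\quad\forall~x\in\R^n. \tag{Q}
\end{equation}
They also showed that \eqref{Q} follows from quadratic upper growth \cite[Proposition 10]{HLMV}. Quantitatively, the condition
\begin{equation}\label{G}
 h(x)-h^*\leq\frac{\Lambda}{2}\|x-\ox\|^2,\quad\forall~x\in\R^n, \tag{G}
\end{equation}
implies \eqref{Q} with $\kappa=\gamma/\Lambda$, hence a rate of order $\gamma/\sqrt\Lambda$. If $h$ is $L$-smooth, then \eqref{G} holds with $\Lambda=L$. Related convergence results can be found in \cite{GSH,KL,LMV}.

Two algorithms are derived from \eqref{din} in \cite{HLMV}. Both first compute
\begin{equation}\label{extra}
 y_k=x_k+\alpha_k(x_k-x_{k-1})-\theta_k\bigl(\nabla h(x_k)-\nabla h(x_{k-1})\bigr).
\end{equation}
The Heavy Ball version and the Nesterov version then set, respectively,
\begin{align}
 x_{k+1}&=y_k-\beta_k\nabla h(x_k),\label{hb}\\
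 x_{k+1}&=y_k-\beta_k\nabla h(y_k).\label{nes}
\end{align}
For constant parameters, \cite[Theorems 13 and 17]{HLMV} give contraction factors $1-O(\gamma^2/L^2)$. The best rate that we know of for any gradient method on this class comes from Hinder, Sidford and Sohoni \cite{HSS}. Their method has a rate per iteration of order $\sqrt{\gamma\kappa/L}$, which is $\gamma/L$ when only smoothness is assumed.

On strongly convex functions, the corresponding rates are $\sqrt\gamma$ and $\sqrt{\gamma/L}$. We ask how much of the difference can be recovered by choosing $\alpha(t)$, or $\alpha_k,\theta_k,\beta_k$, as well as possible. The choice may depend on the trajectory and even on the whole function. Our answers concern worst-case rates that are uniform in the dimension, with $\kappa$, $\gamma/\Lambda$ and $\gamma/L$ below explicit constants.
\begin{itemize}
\item \emph{Continuous time} (Corollary \ref{cor:cont}). With initial velocity $0$ or $-\beta\nabla h(x_0)$, the best rate of \eqref{din} over all $\alpha(\cdot)\geq0$, on $C^2$ functions satisfying \eqref{Q} and \eqref{G}, has the exact order
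\[
 \max\bigl\{\sqrt{\gamma\kappa},\ \gamma^{3/4}\Lambda^{-1/4},\ \gamma\beta\bigr\}.
\]
Thus, for $\beta\leq\sqrt{\kappa/\gamma}$, no damping improves the order of the rate in \cite{HLMV} as long as $\kappa\geq\sqrt{\gamma/\Lambda}$. For much smaller $\kappa$, a feedback law does improve it.

\item \emph{Discrete time} (Corollary \ref{cor:disc}). Let $x_{-1}=x_0$, $|\alpha_k|\leq1$ and $|\theta_k|,|\beta_k|=O(1/L)$. On $L$-smooth functions, the rates of \eqref{hb} and \eqref{nes} are $O((\gamma/L)^{2/3})$. The bound holds for a wider class of inertial methods, one of which attains the rate $(\gamma/L)^{3/4}$. If \eqref{Q} and \eqref{G} hold with $m:=\min\{1/\kappa,\sqrt{\Lambda/\gamma}\}\leq(L/\gamma)^{1/3}$, the best rate in that class has the exact order $\sqrt{\gamma/(mL)}$.
\end{itemize}
Both lower bounds come from one explicit family of analytic functions whose sublevel sets are ellipsoids.

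Functions that force a method to treat the coordinates in order are a classical source of lower bounds \cite{CDHS,N}. They were used for quasar-convex functions in \cite{HSS} and for Polyak--{\L}ojasiewicz functions in \cite{YFL} (see also \cite{Her}), without requiring quasiconvexity. Counterexamples built from prescribed convex sublevel sets appear in \cite{BP}. The lower bounds of \cite{GTD,MZ} concern the plain Heavy Ball method on convex functions, with constant or predetermined parameters. Closed-loop dampings were studied in \cite{ABC,MCO}, and the gain in our feedback law is borrowed from funnel control \cite{IRS}. Our algorithm follows \cite{HSS} in combining Nesterov's three sequences with a bisection.

Section \ref{sec:2} collects the facts that we use. Section \ref{sec:3} treats the continuous system and contains the worst-case functions. Section \ref{sec:4} treats the algorithms, and Section \ref{sec:5} lists the remaining questions.

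\section{Preliminaries}\label{sec:2}

We use the Euclidean inner product and norm, and we put $r_+:=\max\{r,0\}$. A function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma>0$ if, for all $x,y\in\R^n$ and $t\in[0,1]$,
\begin{equation}\label{sqc}
 h(ty+(1-t)x)\leq\max\{h(x),h(y)\}-t(1-t)\frac\gamma2\|x-y\|^2 .
\end{equation}
Let such an $h$ be differentiable. It has a unique minimizer $\ox$ by \cite[Corollary 3]{Lara}. Letting $t\downarrow0$ in \eqref{sqc} gives
\begin{equation}\label{grad}
 h(y)\leq h(x)\ \Longrightarrow\ \ip{\nabla h(x)}{x-y}\geq\frac\gamma2\|x-y\|^2 .
\end{equation}
Taking $y=\ox$, and then integrating along a segment, we get
\begin{equation}\label{rsi}
 \ip{\nabla h(x)}{x-\ox}\geq\frac\gamma2\|x-\ox\|^2,\qquad h(x)-h^*\geq\frac\gamma4\|x-\ox\|^2 .
\end{equation}
In particular, \eqref{Q} is no restriction when $\kappa=0$; in that case we put $1/\kappa:=+\infty$. By \eqref{G} and \eqref{rsi}, all our bounds on distances yield bounds on function values.

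We call $h$ $L$-smooth if $\nabla h$ is $L$-Lipschitz. Then
\begin{equation}\label{descent}
 h(y)\leq h(x)+\ip{\nabla h(x)}{y-x}+\frac L2\|y-x\|^2,\quad\forall~x,y\in\R^n .
\end{equation}

The next inequality uses the convexity of the sublevel sets, and it is the source of our improved rates. The argument goes back to Nesterov's analysis of normalized gradient steps (see \cite[Section 3.2]{N}).

\begin{lemma}\label{lem:ball}
Let $h$ be differentiable, strongly quasiconvex and satisfy \eqref{G}. Then
\[
 \ip{\nabla h(x)}{x-\ox}\geq\sqrt{2(h(x)-h^*)/\Lambda}\;\|\nabla h(x)\|,\quad\forall~x\in\R^n .
\]
\end{lemma}

\begin{proof}
By \eqref{G}, $h(y)\leq h(x)$ on the ball of center $\ox$ and radius $\sqrt{2(h(x)-h^*)/\Lambda}$. Hence $\ip{\nabla h(x)}{x-\ox}\geq\ip{\nabla h(x)}{y-\ox}$ on this ball by \eqref{grad}. Maximize over $y$.
\end{proof}

Finally, we state the known rate for the largest damping that it allows.

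\begin{lemma}\label{lem:known}{\rm(\cite[Theorem 5]{HLMV})}
Let $h$ be $C^2$, strongly quasiconvex with modulus $\gamma$, and satisfy \eqref{Q} with $\kappa>0$. Let $\alpha\equiv(\kappa+2)\sqrt{\gamma/(8\kappa)}$, $0<\beta\leq\sqrt{8/(\gamma\kappa)}$, $x(0)=x_0$ and $\dot x(0)=-\beta\nabla h(x_0)$. Then the solution of \eqref{din} satisfies
\[
 h(x(t))-h^*\leq\Bigl(h(x_0)-h^*+\frac{\gamma}{4\kappa}\|x_0-\ox\|^2\Bigr)e^{-\sqrt{\gamma\kappa/8}\;t}.
\]
\end{lemma}
The estimate extends to $\beta=0$ by continuous dependence on $\beta$ in \eqref{sys} below.

\section{Continuous Dynamical System with a Variable Viscous Damping}\label{sec:3}

In this section $h$ is $C^2$, $\beta\geq0$ is constant, and $\alpha:[0,+\infty[\,\to[0,+\infty[$ is locally integrable. We complete \eqref{din} with
\begin{equation}\label{init}
 x(0)=x_0,\qquad \dot x(0)\in\{0,-\beta\nabla h(x_0)\}.
\end{equation}
With $g:=\nabla h(x)$ and $v:=\dot x+\beta g$, the system becomes
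\begin{equation}\label{sys}
 \dot x=v-\beta g,\qquad \dot v=-\alpha v-(1-\alpha\beta)g,\qquad v(0)\in\{\beta g(0),0\}.
\end{equation}

\subsection{Exponential Convergence with a Feedback Damping}

The following damping keeps $\|v\|$ below a decreasing limit. It uses $\gamma$, $\Lambda$ and a bound $R_0$ on the initial distance. By \eqref{rsi}, one such bound is $2\|\nabla h(x_0)\|/\gamma$.

\begin{theorem}\label{thm:feedback}
Let $h$ be $C^2$, strongly quasiconvex with modulus $\gamma$, and satisfy \eqref{G} with $\Lambda\geq\gamma$. Let $R_0>0$ satisfy $R_0\geq\|x_0-\ox\|$, and set
\[
 a:=(\gamma\Lambda)^{1/4},\quad \rho:=\frac{\gamma}{1152\,a},\quad R(t):=R_0e^{-\rho t},\quad V(t):=\sqrt{\gamma/8}\,R(t).
\]
For every $\beta\in[0,\frac1{4a}]$, system \eqref{sys} with $v(0)=0$ and
\begin{equation}\label{law}
 \alpha(t)=\frac{a\,V(t)^2}{V(t)^2-\|v(t)\|^2}
\end{equation}
has a global solution with $\|v\|<V$, and $\|x(t)-\ox\|\leq12R_0e^{-\rho t}$ for all $t\geq0$.
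\end{theorem}

\begin{proof}
Assume that $\ox=0$ and $h^*=0$. Put $c:=1-\alpha\beta$, and note that $\alpha\geq a\geq\sqrt\gamma>\rho$.

\emph{Step 1: existence and energy.} The vector field is locally Lipschitz on $\{\|v\|<V(t)\}$. Along the maximal solution, $\vartheta:=\|v\|^2/V^2$ satisfies
\[
 \dot\vartheta=2(\rho-\alpha)\vartheta-2c\ip gv/V^2 .
\]
If $\beta>0$, then $\vartheta=1-a\beta$ implies $c=0$ and $\dot\vartheta<0$, so this value is never reached. Thus $0<c\leq1$ for every admissible $\beta$. The energy $E:=h(x)+\frac12\|v\|^2$ therefore satisfies
\begin{equation}\label{energy}
 \dot E=\alpha\beta\ip gv-\alpha\|v\|^2-\beta\|g\|^2\leq-\tfrac12\bigl(\alpha\|v\|^2+\beta\|g\|^2\bigr).
\end{equation}
Hence $x$ and $g$ are bounded. If $\beta=0$, it follows that $\dot\vartheta<0$ for $\vartheta$ close to $1$, uniformly on bounded time intervals. In both cases the solution is global.

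\emph{Step 2: a differential inequality.} Fix $t_1$ with $\|x(t_1)\|>R(t_1)$, since there is nothing to prove at other times. Let $t_0<t_1$ be the last earlier time at which $\|x\|=R$, and put $\hat R:=R(t_0)$. By \eqref{law},
\begin{equation}\label{ident}
 \frac\alpha aV^2=\frac\alpha a\|v\|^2+V^2 .
\end{equation}
On $[t_0,t_1]$ we also have
\begin{equation}\label{V2}
 V^2\leq\frac c2\ip gx+\frac\alpha a\|v\|^2 .
\end{equation}
Indeed, if $\alpha\leq2a$, then $c\geq\frac12$ and $\frac c2\ip gx\geq\frac\gamma8R^2=V^2$ by \eqref{rsi}. If $\alpha>2a$, then $\frac\alpha a\|v\|^2\geq V^2$ by \eqref{ident}.

Define $Y:=\ip xv+V^2/a$. As $V$ decreases, \eqref{sys}, \eqref{ident} and \eqref{V2} give
\begin{align}
 \dot Y+\alpha Y&\leq\|v\|^2-\beta\ip gv-c\ip gx+\frac\alpha aV^2\notag\\
 &\leq\frac{3\alpha}a\|v\|^2+\beta\|g\|\|v\|-\frac c2\ip gx.\label{Y}
\end{align}
We shall use the following fact. If $\dot U+\alpha U\leq F$ on $[r_0,r_1]$ with $F\geq0$, then $\frac{d}{dt}U_++aU_+\leq F$ almost everywhere, so
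\begin{equation}\label{fact}
 U_+(r_1)+a\int_{r_0}^{r_1}U_+\leq U_+(r_0)+\int_{r_0}^{r_1}F .
\end{equation}
Let $t_*$ be the first time in $[t_0,t_1]$ at which $h(x)\leq9a^2R^2$, with $t_*:=t_1$ if there is none.

\emph{Step 3: high levels.} On $[t_0,t_*[$ we have $\sqrt{2h(x)/\Lambda}\geq12V/a$. Lemma \ref{lem:ball} then yields $\|g\|\|v\|\leq\frac a{12}\ip gx$. Put $Z:=Y+\frac3a\|v\|^2$. By \eqref{sys} and \eqref{Y},
\[
 \dot Z+\alpha Z\leq\beta\|g\|\|v\|+c\Bigl(\frac6a\|g\|\|v\|-\frac12\ip gx\Bigr)\leq a\beta\ip gx .
\]
Moreover, $Z(t_0)\leq\hat RV(t_0)+4V(t_0)^2/a\leq a\hat R^2$. Since $Y\leq Z$, \eqref{fact} gives
\begin{equation}\label{high}
 Y_+(t_*)+a\int_{t_0}^{t_*}Y_+\leq a\hat R^2+a\beta\int_{t_0}^{t_1}\ip gx .
\end{equation}

\emph{Step 4: low levels.} If $t_*<t_1$, then $E(t_*)\leq10a^2\hat R^2$. As $a^2\beta\leq\alpha$, we have $\beta\|g\|\|v\|\leq\frac1{2a}(\beta\|g\|^2+\alpha\|v\|^2)$. Hence \eqref{energy} and \eqref{Y} imply $\dot Y+\alpha Y\leq-\frac7a\dot E$, and \eqref{fact} gives
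\begin{equation}\label{low}
 a\int_{t_*}^{t_1}Y_+\leq Y_+(t_*)+70a\hat R^2 .
\end{equation}
This inequality is trivial if $t_*=t_1$.

Finally, $\frac12\frac d{dt}\|x\|^2=Y-V^2/a-\beta\ip gx$. Integrating and using \eqref{high} and \eqref{low},
\[
 \|x(t_1)\|^2\leq143\hat R^2-\frac2a\int_{t_0}^{t_1}V^2=143\hat R^2-144\bigl(\hat R^2-R(t_1)^2\bigr)\leq144R(t_1)^2 .\qedhere
\]
\end{proof}

\subsection{Worst-Case Functions}

We now build functions whose sublevel sets are ellipsoids. As the level decreases, the axes are shortened one after another. The force on a coordinate is therefore very small until the preceding coordinates have moved, and momentum must be built up again in each direction.

Fix integers $M\geq2$ and $n\geq1$. For $1\leq j\leq n$ and $u\geq0$, put
\[
 \varepsilon:=\frac1{160M},\qquad \xi_j:=\sqrt8\,e^{-j/(2M)},\qquad w_j(u):=\frac1{1+e^ju^M},
\]
\begin{equation}\label{f}
 f(x,u):=\sum_{j=1}^n\Bigl(w_j(u)\,x_j^2+\varepsilon\,(1-w_j(u))\,(x_j-\xi_j)^2\Bigr).
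\end{equation}

\begin{proposition}\label{prop:h}
For every $x\in\R^n$, the equation $u=f(x,u)$ has a unique solution $u=H(x)\geq0$. The function $h_M:=160M^2\gamma H$ is real analytic and strongly quasiconvex with modulus $\gamma$, and its minimizer is $0$. It satisfies \eqref{Q} and \eqref{G}, and is $L$-smooth, with
\[
 \kappa=\frac1{4M},\qquad\Lambda=640M^2\gamma,\qquad L=12800M^3\gamma .
\]
\end{proposition}

\begin{proof}
For $u>0$, write $s:=-M\ln u$ and $\omega_j:=w_j(1-w_j)$. Then $w_j=1/(1+e^{j-s})$, and
\[
 \omega_j\leq\min\{\tfrac14,e^{-|s-j|}\},\quad w_j'=-\frac Mu\omega_j,\quad|w_j''|\leq\frac{2M^2}{u^2}\omega_j,\quad\xi_j^2=8ue^{(s-j)/M}.
\]
Since $M\geq2$ and $\sum_{j\in\mathbb Z}e^{-|s-j|/2}\leq5$, we get
\begin{equation}\label{small}
 \frac{M\varepsilon}u\sum_j\omega_j\xi_j^2\leq40M\varepsilon=\frac14 .
\end{equation}
Put $d_j:=x_j^2-\varepsilon(x_j-\xi_j)^2$, so that $\frac12x_j^2-2\varepsilon\xi_j^2\leq d_j\leq x_j^2$. Define
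\[
 A:=\frac Mu\sum_j\omega_jx_j^2,\qquad D:=1-\partial_uf=1+\frac Mu\sum_j\omega_jd_j .
\]
If $f(x,u)\leq u$, then $A\leq M$. Together with \eqref{small}, this gives
\begin{equation}\label{D}
 \tfrac12(1+A)\leq D\leq1+A,\qquad\text{and}\qquad D\leq2M\ \text{ if }f(x,u)\leq u .
\end{equation}

\emph{Definition and growth.} The map $u\mapsto u-f(x,u)$ equals $-\|x\|^2$ at $0$, and its derivative is at least $\frac12$. Thus it has a unique zero $H(x)\in[0,2\|x\|^2]$, which is positive for $x\neq0$. Moreover, $H(x)\leq u$ if and only if $f(x,u)\leq u$. As $f$ is analytic on a neighborhood of $\R^n\times[0,+\infty[$, the implicit function theorem shows that $H$ is analytic and that $\nabla H=\nabla_xf/D$ at $u=H(x)$.

\emph{Strong quasiconvexity.} Let $u:=\max\{H(x),H(y)\}$ and $z:=ty+(1-t)x$. Since $\nabla_x^2f\succeq2\varepsilon I$, we have $f(z,u)\leq u-\varepsilon t(1-t)\|x-y\|^2$. In particular $H(z)\leq u$, and by \eqref{D},
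\[
 \varepsilon t(1-t)\|x-y\|^2\leq u-f(z,u)=\int_{H(z)}^uD(z,r)\,dr\leq2M\,(u-H(z)).
\]
So $H$ has modulus $\varepsilon/M=1/(160M^2)$.

\emph{Condition \eqref{Q}.} Let $x\neq0$ and $u=H(x)$. By convexity of $f(\cdot,u)$, and because $D(0,\cdot)\geq\frac12$,
\[
 \ip{\nabla_xf(x,u)}x\geq u-f(0,u)\geq u/2 .
\]
Dividing by $D\leq2M$ gives $\ip{\nabla H(x)}x\geq H(x)/(4M)$.

\emph{Smoothness.} Keep $u=H(x)>0$ and put $\zeta:=\nabla_x\partial_uf$. Differentiating $D\nabla H=\nabla_xf$, we find
\[
 D\,\nabla^2H=\nabla_x^2f+\zeta\nabla H^\top+\nabla H\zeta^\top+\partial_u^2f\;\nabla H\nabla H^\top .
\]
Here $\|\nabla_x^2f\|\leq2$. The Cauchy--Schwarz inequality in each summand of \eqref{f} gives $\|\nabla_xf\|^2\leq4f$, so $\|\nabla H\|\leq2\sqrt u/D$. Next, $\zeta_j=-\frac{2M}u\omega_j((1-\varepsilon)x_j+\varepsilon\xi_j)$ and $\partial_u^2f=\sum_jw_j''d_j$. Hence, by \eqref{small} and \eqref{D},
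\[
 \|\zeta\|^2\leq\frac Mu\Bigl(A+\frac14\Bigr)\leq\frac{2MD}u,\qquad|\partial_u^2f|\leq\frac{2M}u\Bigl(A+\frac12\Bigr)\leq\frac{4MD}u .
\]
Since $D\geq\frac12$ and $M\geq2$,
\[
 \|\nabla^2H\|\leq\frac2D+\frac{4\sqrt{2M}}{D^{3/2}}+\frac{16M}{D^2}\leq4+16\sqrt M+64M\leq80M .
\]
This extends to $x=0$ by continuity. Multiplying $H$ by $160M^2\gamma$ gives the stated constants.
\end{proof}

The starting point will be $\xi=(\xi_1,\ldots,\xi_n)$. For a real number $p\geq1$, the following set consists of the points whose coordinates beyond $p$ have hardly moved:
\[
 K_p:=\bigl\{x\in\R^n:\ |x_j-\xi_j|\leq\tfrac12e^{p-j}\xi_j\ \text{ for all integers }j\in[p,n]\bigr\}.
\]

\begin{lemma}\label{lem:front}
Let $\mu:=8000M\gamma$, $p\geq1$ and $x\in K_p$. Then:
\begin{itemize}
\item[$(a)$] $|\partial_jh_M(x)|\leq\mu e^{p-j}\xi_j$ for all integers $j\in[p,n]$.
\item[$(b)$] If $n\geq p+M$, then $\|x\|\geq\frac14e^{-(p-1)/(2M)}\|\xi\|$.
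\end{itemize}
\end{lemma}

\begin{proof}
Let $i:=\lceil p\rceil$. We may assume that $i\leq n$.

$(a)$ Since $x_i\geq\xi_i/2$, we have $u:=H(x)>0$. Keep the notation of the previous proof and put $r:=e^{s-i}$. Then $w_i=r/(1+r)$ and $x_i^2\geq2ur^{1/M}$. The inequality $w_ix_i^2\leq u$ forces $r\leq1$. Thus $\omega_i\geq r/4$, and \eqref{D} gives
\[
 D\geq\max\Bigl\{\frac12,\ \frac M4r^{1+1/M}\Bigr\}.
\]
If $r\leq1/M$, then $r/D\leq2/M$. Otherwise $r^{1/M}\geq M^{-1/M}\geq\frac23$. In both cases $r/D\leq6/M$. For $j\geq p$ we have $w_j\leq re^{i-j}\leq re^{1+p-j}$ and $|x_j|\leq\frac32\xi_j$. Therefore
\[
 |\partial_jH(x)|\leq\frac2D\bigl(w_j|x_j|+\varepsilon|x_j-\xi_j|\bigr)\leq\Bigl(\frac{18e}M+2\varepsilon\Bigr)e^{p-j}\xi_j\leq\frac{50}Me^{p-j}\xi_j .
\]
Multiplying by $160M^2\gamma$ proves $(a)$.

$(b)$ As $n-i+1\geq M$ and $i-1\leq p$,
\[
 \|x\|^2\geq\frac14\sum_{j=i}^n\xi_j^2\geq\frac{1-e^{-1}}4\,e^{-p/M}\|\xi\|^2\geq\frac1{16}e^{-(p-1)/M}\|\xi\|^2 .\qedhere
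\]
\end{proof}

\subsection{The Optimal Rate}

In the next theorem the function is fixed before the damping. The bound therefore covers every nonnegative feedback law.

\begin{theorem}\label{thm:lowcont}
Let $M\geq2$, $\beta\geq0$, $T>0$, $\nu:=2\sqrt\mu+10\mu\beta$ and $n\geq1+\nu T+M$. Take $h=h_M$ and $x_0=\xi$. Then, for every locally integrable $\alpha(\cdot)\geq0$, the solutions of \eqref{din} and \eqref{init} satisfy
\[
 \|x(t)-\ox\|\geq\frac14\exp\Bigl(-\bigl(90\sqrt{\gamma/M}+40000\,\gamma\beta\bigr)t\Bigr)\|x_0-\ox\|,\quad\forall~t\in[0,T].
\]
\end{theorem}

\begin{proof}
By \eqref{sys},
\[
 v(t)=e^{-\int_0^t\alpha}v(0)+\int_0^te^{-\int_r^t\alpha}\,(\alpha(r)\beta-1)\,g(r)\,dr .
\]
Since $e^{-\int_0^t\alpha}+\int_0^t\alpha(r)e^{-\int_r^t\alpha}dr=1$, it follows that
\begin{equation}\label{speed}
 |\dot x_j(t)|\leq2\beta\max_{0\leq r\leq t}|g_j(r)|+\int_0^t|g_j(r)|\,dr .
\end{equation}
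We claim that $x(t)\in K_{p(t)}$ for all $t$, where $p(t):=1+\nu t$. Suppose not, and let $\bar t$ be the infimum of the times at which this fails. Let $j\geq p(\bar t)$. Lemma \ref{lem:front}$(a)$ gives $|g_j(r)|\leq\mu e^{p(r)-j}\xi_j$ for $r<\bar t$. Integrating \eqref{speed},
\[
 |x_j(\bar t)-\xi_j|\leq\mu\Bigl(\frac{2\beta}\nu+\frac1{\nu^2}\Bigr)e^{p(\bar t)-j}\xi_j\leq\frac9{20}e^{p(\bar t)-j}\xi_j .
\]
As $p$ increases and $\frac9{20}<\frac12$, continuity gives $x(t)\in K_{p(t)}$ at $\bar t$ and shortly afterwards. This contradiction proves the claim. The result follows from Lemma \ref{lem:front}$(b)$, because $\nu/(2M)=\sqrt{8000\gamma/M}+40000\gamma\beta$.
\end{proof}

Given $\gamma,\kappa,\Lambda,\beta$, call a rate $\rho$ \emph{attainable} if there is a constant $C$ with the following property. For every $n$, every $C^2$ function on $\R^n$ that satisfies \eqref{sqc}, \eqref{Q} and \eqref{G}, and every $x_0$, some damping $\alpha(\cdot)\geq0$ and some initial velocity in \eqref{init} give
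\[
 \|x(t)-\ox\|\leq Ce^{-\rho t}\|x_0-\ox\|,\quad\forall~t\geq0 .
\]
Let $\rho^*$ be the supremum of the attainable rates.

\begin{corollary}[Optimal rate]\label{cor:cont}
There are absolute constants $c_1,c_2>0$ such that, for all $\kappa\in[0,\frac18]$, $\Lambda\geq2560\gamma$ and $\beta\geq0$,
\[
 c_1\leq\frac{\rho^*}{\max\{\sqrt{\gamma\kappa},\ \gamma^{3/4}\Lambda^{-1/4},\ \gamma\beta\}}\leq c_2 .
\]
\end{corollary}

\begin{proof}
Let $M:=\lfloor\min\{1/(4\kappa),\sqrt{\Lambda/(640\gamma)}\}\rfloor\geq2$. By Proposition \ref{prop:h}, $h_M$ belongs to the class in every dimension. Letting $T\to+\infty$ in Theorem \ref{thm:lowcont} gives $\rho^*\leq90\sqrt{\gamma/M}+40000\gamma\beta$, which proves the right inequality.

For the left one, let first $\beta>0$, $\alpha\equiv1/\beta$ and $v(0)=0$. Then $v\equiv0$ and $\dot x=-\beta\nabla h(x)$, so $\rho^*\geq\gamma\beta/2$ by \eqref{rsi}. Next, Theorem \ref{thm:feedback} gives $\rho^*\geq\gamma/(1152a)$ if $\beta\leq1/(4a)$, and otherwise $\gamma\beta/2\geq\gamma/(8a)$. Here $\gamma/a=\gamma^{3/4}\Lambda^{-1/4}$. Finally, let $\kappa>0$. Lemma \ref{lem:known}, \eqref{G} and \eqref{rsi} give $\rho^*\geq\sqrt{\gamma\kappa/32}$ if $\beta\leq\sqrt{8/(\gamma\kappa)}$, and otherwise $\gamma\beta/2\geq\sqrt{\gamma\kappa}$.
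\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] For $\beta=O((\gamma\Lambda)^{-1/4})$, the Hessian term does not change the order of $\rho^*$. This range contains the value $\beta=1/\sqrt L$, $L\geq\Lambda$, which corresponds to $\theta_k=\beta_k=1/L$ in the algorithms.
\item[$(ii)$] Corollary \ref{cor:cont} is sharp in terms of the growth constant $\Lambda$. It does not settle the subclass of $\Lambda$-smooth functions, since Proposition \ref{prop:h} gives $L=20M\Lambda$.
\end{itemize}
\end{remark}

\section{Hessian Driven Methods with Variable Parameters}\label{sec:4}

Given $b>0$, we say that a sequence $\{q_k\}_{k\geq0}\subset\R^n$ is \emph{$b$-inertial} for $h$ if
\begin{equation}\label{inertial}
 q_{k+1}-q_k=-\sum_{i=0}^kc_{k,i}\nabla h(q_i)\quad\text{with}\quad|c_{k,i}|\leq b,\quad\forall~k\geq0 .
\end{equation}
Nothing is assumed about how the coefficients are found. They may come from a schedule, a random draw, a restart test, a line search or complete knowledge of $h$.

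\subsection{Lower Bound for the Heavy Ball and Nesterov Methods}

We first check that both algorithms have this form.

\begin{proposition}\label{prop:class}
Let $x_{-1}=x_0$, $|\alpha_k|\leq1$ and $|\theta_k|,|\beta_k|\leq b/3$. For \eqref{hb}, the sequence $x_0,x_1,\ldots$ is $b$-inertial. For \eqref{nes}, the sequence $x_0,y_0,x_1,y_1,\ldots$ is $b$-inertial.
\end{proposition}

\begin{proof}
Expand $y_k-x_k$ and $x_{k+1}-x_k$ recursively by \eqref{extra} and by \eqref{hb} or \eqref{nes}. Each gradient enters the recursion at most three times, with coefficients among $-\theta_i$, $\theta_{i+1}$ and $-\beta_i$. Afterwards it is only multiplied by momentum parameters. Its total coefficient is thus at most $b$ in absolute value. The remaining increment in \eqref{nes} is $x_{k+1}-y_k=-\beta_k\nabla h(y_k)$.
\end{proof}

\begin{theorem}\label{thm:lowdisc}
Let $M\geq2$, $b>0$, $N\in\mathbb N$, $\nu:=\sqrt{2b\mu}$ and $n\geq1+\nu N+M$. Every $b$-inertial sequence for $h_M$ with $q_0=\xi$ satisfies
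\[
 \|q_k-\ox\|\geq\frac14\exp\bigl(-64\,k\sqrt{b\gamma/M}\bigr)\|q_0-\ox\|,\quad\forall~k\leq N .
\]
\end{theorem}

\begin{proof}
We show by induction that $q_k\in K_{p_k}$, where $p_k:=1+\nu k$. This is clear for $k=0$. Assume it for all $i<k$, and let $j\geq p_k$. By \eqref{inertial} and Lemma \ref{lem:front}$(a)$,
\[
 |(q_k)_j-\xi_j|\leq b\sum_{i<k}(k-i)\,|\partial_jh_M(q_i)|\leq b\mu\,e^{p_k-j}\xi_j\sum_{l\geq1}le^{-\nu l}.
\]
The last sum equals $(2\sinh(\nu/2))^{-2}\leq\nu^{-2}=1/(2b\mu)$, so $q_k\in K_{p_k}$. Now apply Lemma \ref{lem:front}$(b)$, noting that $\nu/(2M)=\sqrt{4000\,b\gamma/M}$.
\end{proof}

\subsection{An Accelerated Inertial Method}

We now give a discrete counterpart of Theorem \ref{thm:feedback}. Let $h$ be $L$-smooth. Given $m\in[1,L/\gamma]$ and $R_0>0$, set
\[
 \tau:=\sqrt{\frac{m\gamma}L},\qquad\bar\eta:=\frac1{\tau L},\qquad\lambda:=\gamma\bar\eta=\frac\tau m=\sqrt{\frac\gamma{mL}},
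\]
\[
 R_k^2:=\Bigl(1-\frac\lambda{420}\Bigr)^kR_0^2,\qquad\delta_k:=\frac{\gamma R_k^2}{14},\qquad\Delta_k:=\bar\eta\delta_k=\frac{\lambda R_k^2}{14}=30(R_k^2-R_{k+1}^2).
\]

\noindent\textbf{Algorithm 1.} Put $z_0:=x_0$ and repeat the following steps for $k\geq0$.
\begin{enumerate}
\item Let $\phi(t):=h(x_k+t(z_k-x_k))$. If $\phi(\tau)\leq\phi(0)-\tau\delta_k/2$, take $t_k:=\tau$. Otherwise, find $t_k\in[0,\tau]$ with $\phi(t_k)\leq\phi(0)$ and $\phi'(t_k)\geq-\delta_k$. Put $y_k:=x_k+t_k(z_k-x_k)$ and $g_k:=\nabla h(y_k)$.
\item Let $\eta_k$ be the largest $\eta\in\,]0,\bar\eta]$ such that
\begin{equation}\label{clip}
 \eta^2\|g_k\|^2\leq\Delta_k\qquad\text{and}\qquad\eta\ip{g_k}{y_k-z_k}\leq\Delta_k .
\end{equation}
\item Put $x_{k+1}:=y_k-\tau\eta_kg_k$ and $z_{k+1}:=z_k+\frac{\gamma\eta_k}2(y_k-z_k)-\eta_kg_k$.
\end{enumerate}

The search in Step 1 needs only function values. Starting from $[0,\tau]$, maintain an interval $[l,r]$ with $\phi(l)\leq\phi(0)$ on which the mean slope of $\phi$ exceeds $-\delta_k/2$. Keep the left half if its mean slope exceeds $-\delta_k/2$; otherwise the right half has both properties. Once $L\|z_k-x_k\|^2(r-l)\leq\delta_k$, inequality \eqref{descent} gives $\phi'(l)\geq-\delta_k$, and we take $t_k:=l$.

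\begin{theorem}\label{thm:alg}
Let $h$ be $L$-smooth and strongly quasiconvex with modulus $\gamma$, and let $R_0\geq\|x_0-\ox\|$. Suppose that one of the following holds:
\begin{itemize}
\item[$(a)$] $h$ satisfies \eqref{G} with $\Lambda=m^2\gamma$;
\item[$(b)$] $h$ satisfies \eqref{Q} with $\kappa=1/m$, and $h(x_0)-h^*\leq2m\gamma R_0^2$.
\end{itemize}
Then the sequence $\{y_k\}_k$ of Algorithm 1 starts at $x_0$, is $(2/L)$-inertial, and satisfies
\[
 \|y_k-\ox\|\leq8R_0\Bigl(1-\frac1{420}\sqrt{\frac\gamma{mL}}\Bigr)^{k/2},\quad\forall~k\geq0 .
\]
Each iteration uses one gradient and $O(1+\log(L/\gamma))$ function values.
\end{theorem}

\begin{proof}
Assume that $\ox=0$ and $h^*=0$. Put $\sigma_k:=\gamma\eta_k/2\leq\frac12$ and $s_k:=z_k-y_k=(1-t_k)(z_k-x_k)$. By Step 3,
\begin{equation}\label{lag}
 z_{k+1}-x_{k+1}=(1-\sigma_k)s_k-(1-\tau)\eta_kg_k .
\end{equation}
Hence $z_{k+1}-x_{k+1}$ is a combination of $-g_0,\ldots,-g_k$ with coefficients in $[0,\bar\eta]$. Since $y_{k+1}-y_k=-\tau\eta_kg_k+t_{k+1}(z_{k+1}-x_{k+1})$ and $\tau\bar\eta=1/L$, the sequence $\{y_k\}_k$ is $(2/L)$-inertial.

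It remains to prove that
\begin{equation}\label{goal}
 \mathcal E_k:=\|z_k\|^2+\|z_k-x_k\|^2\leq30R_k^2 .
\end{equation}
Indeed, \eqref{goal} gives $\|y_k\|\leq\sqrt{2\mathcal E_k}\leq8R_k$. It also shows that the bisection stops after at most $\lceil\log_2(420L/\gamma)\rceil$ halvings.

\emph{Function values.} By Step 1 and \eqref{descent},
\[
 h(x_{k+1})\leq h(y_k)-\frac{\tau\eta_k}2\|g_k\|^2\leq h(y_k)\leq h(x_k).
\]
Call $k$ \emph{full} if $\eta_k=\bar\eta$, and \emph{clipped} otherwise. For a clipped index, one of the inequalities in \eqref{clip} is an equality. If it is the first, then $\eta_k\|g_k\|^2\geq\delta_k$. If it is the second, then $-(1-t_k)\phi'(t_k)=\ip{g_k}{y_k-z_k}>\delta_k$. In that case Step 1 took its first alternative, so $t_k=\tau$. Either way,
\begin{equation}\label{drop}
 h(x_{k+1})\leq h(x_k)-\frac{\tau\delta_k}2=h(x_k)-\frac{m\gamma}2\Delta_k\quad\text{for clipped }k .
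\end{equation}

\emph{Distances.} Write $z_{k+1}=\hat z-\eta_kg_k$, where $\hat z=(1-\sigma_k)z_k+\sigma_ky_k=y_k+(1-\sigma_k)s_k$. By \eqref{clip} and \eqref{lag},
\begin{align*}
 \|z_{k+1}\|^2&\leq(1-\sigma_k)\|z_k\|^2+\sigma_k\|y_k\|^2-2\eta_k\ip{g_k}{y_k}+3\Delta_k,\\
 \|z_{k+1}-x_{k+1}\|^2&\leq(1-\sigma_k)\|s_k\|^2+3\Delta_k .
\end{align*}
We have $\sigma_k\|y_k\|^2\leq\eta_k\ip{g_k}{y_k}$ by \eqref{rsi}, and $(1+t_k)\|s_k\|^2\leq\|z_k-x_k\|^2$. Therefore
\begin{align}
 \mathcal E_{k+1}&\leq\mathcal E_k-\eta_k\ip{g_k}{y_k}-t_k\|s_k\|^2+6\Delta_k&&\text{for all }k,\label{all}\\
 \mathcal E_{k+1}&\leq(1-\lambda/2)\,\mathcal E_k-\bar\eta\ip{g_k}{y_k}+6\Delta_k&&\text{for full }k.\label{full}
\end{align}

\emph{Case $(a)$.} Call $k$ \emph{exceptional} if it is clipped and $h(y_k)<2m\gamma R_k^2$. We claim that
\begin{equation}\label{good}
 \mathcal E_{k+1}\leq\mathcal E_k-\Delta_k\quad\text{if $k$ is not exceptional and }\mathcal E_k>R_k^2 .
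\end{equation}
For full $k$ this follows from \eqref{full}, as $\lambda R_k^2/2=7\Delta_k$. For clipped $k$, Lemma \ref{lem:ball} gives $\ip{g_k}{y_k}\geq r\|g_k\|$ with $r:=2R_k/\sqrt m$, and $\tau r^2=56\Delta_k$. If the first inequality in \eqref{clip} is an equality, then $\eta_k\ip{g_k}{y_k}\geq r\sqrt{\Delta_k}\geq7\Delta_k$, since $\tau\leq1$. If the second is an equality, then $t_k=\tau$ and $\eta_k\|g_k\|\geq\Delta_k/\|s_k\|$. The arithmetic-geometric mean inequality then yields
\[
 \eta_k\ip{g_k}{y_k}+t_k\|s_k\|^2\geq\frac{r\Delta_k}{\|s_k\|}+\tau\|s_k\|^2\geq3\Bigl(\frac{\tau r^2\Delta_k^2}4\Bigr)^{1/3}\geq7\Delta_k .
\]
In both situations \eqref{all} proves \eqref{good}.

Fix $N$. As $\mathcal E_0\leq R_0^2$, there is a last index $l\leq N$ with $\mathcal E_l\leq R_l^2$. We may assume that $l<N$. Let $J$ consist of $l$ and the exceptional indices in $]l,N[$. After the first of these exceptional indices, $h(x_k)$ is at most $2m\gamma R_l^2$. By \eqref{drop}, the sum of $\Delta_k$ over the later ones is at most $4R_l^2$. Hence $\sum_{k\in J}\Delta_k\leq(4+\frac2{14})R_l^2$. Using \eqref{all} on $J$ and \eqref{good} elsewhere,
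\[
 \mathcal E_N\leq R_l^2+7\sum_{k\in J}\Delta_k-\sum_{k=l}^{N-1}\Delta_k\leq30R_l^2-30(R_l^2-R_N^2)=30R_N^2 .
\]

\emph{Case $(b)$.} Put $\mathcal F_k:=\mathcal E_k+14h(x_k)/(m\gamma)$, so that $\mathcal F_0\leq30R_0^2$. For clipped $k$, \eqref{drop} and \eqref{all} give $\mathcal F_{k+1}\leq\mathcal F_k-\Delta_k$. For full $k$, \eqref{Q} gives $\bar\eta\ip{g_k}{y_k}\geq\lambda h(y_k)/(m\gamma)$. Then \eqref{full} implies
\[
 \mathcal F_{k+1}\leq\Bigl(1-\frac\lambda2\Bigr)\mathcal E_k+\frac{14-\lambda}{m\gamma}h(y_k)+6\Delta_k\leq\Bigl(1-\frac\lambda{14}\Bigr)\mathcal F_k+6\Delta_k .
\]
In both situations, $\mathcal F_k\leq30R_k^2$ implies $\mathcal F_{k+1}\leq30R_k^2-\Delta_k=30R_{k+1}^2$. This proves \eqref{goal}.
\end{proof}

Fix $B\geq2$. Let $r^*$ be the supremum of the numbers $r$ for which there is a constant $C$ with the following property. For every $n$, every $L$-smooth function on $\R^n$ that satisfies \eqref{sqc}, \eqref{Q} and \eqref{G}, and every $q_0$, some $(B/L)$-inertial sequence satisfies $\|q_k-\ox\|\leq Ce^{-rk}\|q_0-\ox\|$ for all $k$.

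\begin{corollary}[Convergence rate]\label{cor:disc}
Let $\kappa\in[0,\frac18]$, $2560\gamma\leq\Lambda\leq L$ and $L\geq102400\gamma$. Put $m:=\min\{1/\kappa,\sqrt{\Lambda/\gamma}\}$. Then, with absolute constants $c_1,c_2>0$,
\[
 c_1\sqrt{\frac\gamma{mL}}\leq r^*\leq c_2\sqrt{\frac{B\gamma}{L\,\min\{m,(L/\gamma)^{1/3}\}}}\,.
\]
In particular, for fixed $B$:
\begin{itemize}
\item[$(a)$] If $\kappa\geq(\gamma/L)^{1/3}$ or $\Lambda\leq\gamma^{1/3}L^{2/3}$, then $r^*$ has the exact order $\sqrt{\gamma/(mL)}$.
\item[$(b)$] On all $L$-smooth strongly quasiconvex functions with modulus $\gamma$ (that is, $\kappa=0$ and $\Lambda=L$),
\[
 c_1(\gamma/L)^{3/4}\leq r^*\leq c_2\sqrt B\,(\gamma/L)^{2/3}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
The left inequality is Theorem \ref{thm:alg} with $R_0=\sqrt{\Lambda/\gamma}\,\|q_0-\ox\|$. For the right one, let
\[
 M:=\Bigl\lfloor\min\Bigl\{\frac1{4\kappa},\ \Bigl(\frac\Lambda{640\gamma}\Bigr)^{1/2},\ \Bigl(\frac L{12800\gamma}\Bigr)^{1/3}\Bigr\}\Bigr\rfloor\geq2 .
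\]
By Proposition \ref{prop:h}, $h_M$ belongs to the class in every dimension. Letting $N\to+\infty$ in Theorem \ref{thm:lowdisc} gives $r^*\leq64\sqrt{B\gamma/(ML)}$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] By Proposition \ref{prop:class}, the upper bound on $r^*$ applies to \eqref{hb}, and up to a factor $2$ to \eqref{nes}, whenever $x_{-1}=x_0$, $|\alpha_k|\leq1$ and $|\theta_k|,|\beta_k|\leq B/(3L)$. No such parameters recover the strongly convex rate $\sqrt{\gamma/L}$.
\item[$(ii)$] We do not claim that Algorithm 1 can be written as \eqref{hb} or \eqref{nes} with $|\alpha_k|\leq1$. The matching bounds refer to the class \eqref{inertial}.
\item[$(iii)$] The order of the rate in Theorem \ref{thm:alg}$(b)$ is due to \cite{HSS}. We included that case to show that it is reached within \eqref{inertial}. The new rate is the one in case $(a)$.
\end{itemize}
\end{remark}

\section{Conclusions}\label{sec:5}

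For small $\kappa$ and $\gamma/\Lambda$, we have found the order of the best dimension-free rate that a nonnegative variable viscous damping can give to system \eqref{din} with the initial conditions \eqref{init}. The same examples limit the Heavy Ball and Nesterov methods with Hessian correction, for all momenta in $[-1,1]$ and all steps and corrections of size $O(1/L)$. Two questions are not settled here. The first is the exact exponent, between $2/3$ and $3/4$, for inertial sequences on all smooth strongly quasiconvex functions. The second is whether \eqref{hb} or \eqref{nes} can reach the rate of Algorithm 1 with $\alpha_k\in[0,1]$.

\end{document}
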